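\documentclass[a4paper,orivec]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}

\begin{document}

\mainmatter

\title{Factorization in Discrete AMP Chain Graphs:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Factorization in Discrete AMP Chain Graphs}
\institute{}
\maketitle

\begin{abstract}
Pe\~na (2015) states that every strictly positive discrete distribution that is Markovian with respect to an AMP chain graph is a product of potentials, each defined over a complete set and its parents. We show that this statement is false, already for five binary variables, so it has no proof at full strength. We prove instead a corrected factorization, which characterizes the Markov property for every AMP chain graph. The proof consists of the chain rule and the uniqueness of coordinates in a basis. It recovers the original statement when the connectivity components are triangulated, and we show that no other component guarantees that statement for all choices of parents. Finally, we discuss the consequences for parameter learning and inference.
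\end{abstract}

\section{Introduction}

Chain graphs (CGs) represent independence models by means of both directed and undirected edges. Under the Lauritzen-Wermuth-Frydenberg interpretation, they induce a factorization into local potentials \cite{Frydenberg1990}. For the Andersson-Madigan-Perlman (AMP) interpretation, its authors saw no comparable factorization within the connectivity components \cite[p. 50]{Anderssonetal.2001}. Pe\~na \cite[Section 3]{Penna2015} later proposed one, with a potential for each complete set and its parents. An addendum \cite{Addendum} gives a longer argument, based on M\"obius inversion, and strengthens the statement into two characterizations of the Markov property.

In this paper, we first show that the statement and both characterizations are false. Therefore, we do not give a simpler proof of them as they stand. What we give is a short proof of a corrected version, which applies to the same graphs and distributions. The correction is an exchange of two quantifiers. Moreover, we derive the original statements for two classes of CGs, which include all Bayesian and Markov networks, and we show in two ways that the correction is needed. The proof does not use the Hammersley-Clifford theorem, which it contains as a special case, or any result from \cite{Penna2015,Addendum}.

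\section{Preliminaries}

Let $V$ be a finite set of random variables, each with finitely many states. States are written in lowercase, and a node is identified with the singleton that contains it. A CG $G$ over $V$ has directed and undirected edges and no semidirected cycle. Deleting the directed edges splits $G$ into its connectivity components, whose collection is $Cc(G)$. For $D \subseteq C \in Cc(G)$, we write $G_D$ for the subgraph induced by $D$, and $Pa_G(D)$ for the nodes with a directed edge into $D$. These nodes lie outside $C$. The family of $D$ is $Fa_G(D) = D \cup Pa_G(D)$. The marginal graph $G_C^D$ is the undirected graph (UG) over $D$ that joins two nodes when some path between them in $G_C$ has no interior node in $D$. In particular, $G_C^C = G_C$.

The complete sets of an UG $H$ are denoted as $Cs(H)$. An UG is triangulated if it has no chordless cycle of length four or more. A triangulation of $H$ is any triangulated UG over the same nodes that contains all the edges of $H$. A distribution is Markovian wrt a graph if every separation in the graph is an independence in the distribution. For a conditional distribution, this is required for each state of the conditioning variables. We use two standard facts about UGs:
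\begin{itemize}
\item F1: A distribution that is a product of potentials over complete sets of $H$ is Markovian wrt $H$ \cite[Proposition 3.8]{Lauritzen1996}.

\item F2: $H$ is triangulated iff its nodes can be ordered so that the earlier neighbours of each node form a complete set \cite{FulkersonandGross1965}.
\end{itemize}

Like \cite{Penna2015}, we use AMP separation only through \cite[Theorem 2]{Anderssonetal.2001}. Let $\Pi_C$ be the union of the components that meet $Pa_G(C)$. That theorem says that $p$ is Markovian wrt the AMP CG $G$ iff, for all $C \in Cc(G)$: (C1) $C$ is independent of its other non-descendants given $\Pi_C$, (C2) $p(C | \Pi_C)$ is Markovian wrt $G_C$, and (C3$^*$) $D \ci_p \Pi_C \setminus Pa_G(D) | Pa_G(D)$ for all $D \subseteq C$.

Let $p$ be strictly positive, and write $p_D = p(D | Pa_G(C))$ for $D \subseteq C$, with $p_\emptyset = 1$. Then, $p$ is Markovian wrt $G$ iff the following properties hold:
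\begin{itemize}
\item M1: $p = \prod_{C \in Cc(G)} p_C$.

\item M2: $p_C$ is Markovian wrt $G_C$, for all $C \in Cc(G)$.

\item M3: $p_D$ is a function of $Fa_G(D)$ only, for all $D \subseteq C \in Cc(G)$.
\end{itemize}
To see it, note that C1 is the local Markov property of the directed acyclic graph of components. So, it holds iff $p$ is a product of conditional distributions of $C$ given $\Pi_C$, and these must then be the $p(C | \Pi_C)$ \cite[Section 3.2.2]{Lauritzen1996}. The case $D = C$ of C3$^*$ says that $p(C | \Pi_C) = p_C$. These two conditions together are equivalent to M1, and they turn C2 and C3$^*$ into M2 and M3.

\section{Factorization}

The main result of \cite{Penna2015} asserts that every strictly positive $p$ that is Markovian wrt $G$ satisfies
\begin{equation}\label{equ:joint}
p = \prod_{C \in Cc(G)} \prod_{K \in Cs(G_C)} \psi(K, Pa_G(K)).
\end{equation}
The addendum considers the conditional version
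\begin{equation}\label{equ:claimed}
p_D = \prod_{K \in Cs(G_C^D)} \psi_D(K, Pa_G(K)).
\end{equation}
It asserts that the Markov property is equivalent to M1 plus Equation \ref{equ:claimed} for all $D \subseteq C$ \cite[Theorem 1]{Addendum}, and also to M1 and M3 plus Equation \ref{equ:claimed} for $D = C$ \cite[Theorem 2]{Addendum}. Either assertion implies the main result.

\subsection{A Counterexample}

\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (1.4,0.7) (X1) {$X_1$};
\node at (1.4,-0.7) (X2) {$X_2$};
\node at (3,-0.7) (X3) {$X_3$};
\node at (3,0.7) (X4) {$X_4$};
\draw[->] (A) -- (X1);
\draw[->] (A) -- (X2);
\draw (X1) -- (X2) -- (X3) -- (X4) -- (X1);
\end{tikzpicture}
\caption{An AMP CG for which Equation \ref{equ:joint} fails.}\label{fig:counter}
\end{figure}

\begin{theorem}\label{the:counter}
Let $G$ consist of the cycle $X_1 - X_2 - X_3 - X_4 - X_1$ and the edges $A \ra X_1$ and $A \ra X_2$ (Figure \ref{fig:counter}). Let every variable take the states $\pm 1$, and let
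\begin{equation}\label{equ:counter}
p(a, x_1, x_2, x_3, x_4) = \frac{(2 + x_4 x_1)(2 + a x_1 x_2)(2 + x_2 x_3)}{32 \, (8 + a x_3 x_4)}.
\end{equation}
Then, $p$ is a strictly positive distribution that is Markovian wrt $G$ and does not satisfy Equation \ref{equ:joint}.
\end{theorem}

\begin{proof}
Summing the numerator over $x_1$ and $x_2$ gives $4 (8 + a x_3 x_4)$. Thus, $p$ is a distribution and $p(a, x_3, x_4) = 1/8$. In particular, $\{X_3, X_4\} \ci_p A$, which is all that M3 requires. For each fixed $a$, Equation \ref{equ:counter} is a product over the edges of the cycle, so M2 holds by F1. Finally, M1 is just $p = p(A) \, p(X_1, \ldots, X_4 | A)$.

Now, fix $x_1$ and $x_2$, and consider the odds ratio of $X_3$ and $X_4$:
\[
r(a) = \frac{p(a, x_1, x_2, 1, 1) \; p(a, x_1, x_2, -1, -1)}{p(a, x_1, x_2, 1, -1) \; p(a, x_1, x_2, -1, 1)}.
\]
Every factor of $p$ that omits $X_3$ or $X_4$ cancels in this ratio. The only potential in Equation \ref{equ:joint} that contains both is $\psi(X_3, X_4)$, which omits $A$. So, that equation implies that $r(1) = r(-1)$. However, Equation \ref{equ:counter} gives $r(1) = 49/81$ and $r(-1) = 81/49$. \qed
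\end{proof}

The same distribution refutes Equation \ref{equ:joint} for the AMP CG in \cite[Figure 1]{Penna2015}: Rename $X_1, \ldots, X_4$ as the nodes $C, D, I, F$ of that figure, and let its node $B$ be independent of the rest.

The example also locates the gaps in the earlier arguments. In \cite[Section 3]{Penna2015}, the potential of $K$ is computed with $C \setminus K$ summed out. The canonical parameterization requires $C \setminus K$ to be held at a reference state, and then C3$^*$ does not remove the parents of $C \setminus K$. In \cite[Lemma 2]{Addendum}, the terms to be cancelled differ in the states of $Pa_G(T) \setminus Pa_G(B \cup S)$, whereas the independence invoked concerns only $Pa_G(T) \setminus Pa_G(D \setminus T)$. When $D$ is the whole cycle, $T = X_1$, $S = X_3$ and $B = X_4$, the node $A$ is in the first set but not in the second.

\subsection{The Corrected Factorization}

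Let $H$ be an UG over $D \subseteq C$. We say that $H$ \emph{covers} a set $U \subseteq V$ if $U \subseteq Fa_G(K)$ for some $K \in Cs(H)$. Thus, Equation \ref{equ:claimed} is a factorization over the sets covered by $G_C^D$. We say that $U$ is \emph{admissible} for $H$ if every triangulation of $H$ covers it, and we denote the admissible sets as $As(H)$. Covered sets are admissible, and admissible sets lie in $Fa_G(D)$.

In other words, Equation \ref{equ:claimed} asks for one set $K$ that serves for every triangulation, whereas we let $K$ depend on the triangulation. In Figure \ref{fig:counter}, for instance, $\{A, X_3, X_4\}$ is not covered by the cycle. It is admissible, because every triangulation makes $\{X_1, X_3, X_4\}$ or $\{X_2, X_3, X_4\}$ complete.

Fix a reference state for each variable. The constant $1$ and the indicators of the other states form a basis of the real functions of that variable. Hence, the products of such indicators of distinct variables, which we call monomials, form a basis of the real functions of $V$. Likewise, the monomials whose variables are in $W$ form a basis of the functions of $W$. We call $U$ an \emph{interaction} of a strictly positive function $f$ if some monomial whose set of variables is $U$ has a non-zero coefficient in $\log f$. The following lemma is classical, see \cite{Besag1974} and \cite[Appendix B]{Lauritzen1996}.

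\begin{lemma}\label{lem:interactions}
A strictly positive function $f$ is a product of strictly positive potentials over $W_1, \ldots, W_k$ iff each interaction of $f$ lies in some $W_i$.
\end{lemma}

\begin{proof}
For the only if part, expand the logarithm of each potential into monomials and add. For the if part, assign each term of $\log f$ to a set $W_i$ that contains its variables, and exponentiate. \qed
\end{proof}

The next lemma is not needed to obtain the factorization, but it gives the converse. For $X \in Fa_G(D)$, let $D_X = \{X\}$ if $X \in D$, and let $D_X$ be the set of children of $X$ in $D$ otherwise. Then, $X \in Fa_G(K)$ iff $K$ meets $D_X$, for all $K \subseteq D$.

\begin{lemma}\label{lem:pairs}
If $U \in As(H)$, then $H$ covers every pair $\{X, Y\} \subseteq U$. In particular, $U \cap D \in Cs(H)$.
\end{lemma}

\begin{proof}
If $H$ does not cover $\{X, Y\}$, then $D_X$ and $D_Y$ are disjoint and $H$ has no edge between them. Take the complete UG over $D$ and delete the edges between $D_X$ and $D_Y$. The result contains $H$. It is triangulated by F2, listing first the nodes outside $D_X \cup D_Y$. It does not cover $\{X, Y\}$, which contradicts that $U \in As(H)$. \qed
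\end{proof}

\begin{theorem}\label{the:main}
Let $p$ be a strictly positive distribution and $G$ an AMP CG. Consider the factorization
\begin{equation}\label{equ:correct}
p_D = \prod_{U \in As(G_C^D)} \psi_D(U).
\end{equation}
The following statements are equivalent:
\begin{itemize}
\item[(i)] $p$ is Markovian wrt $G$.
\item[(ii)] M1 holds, and Equation \ref{equ:correct} holds for all $D \subseteq C \in Cc(G)$.
\item[(iii)] M1 and M3 hold, and Equation \ref{equ:correct} holds for all $D = C \in Cc(G)$.
\end{itemize}
In particular, if $p$ is Markovian wrt $G$, then $p = \prod_{C \in Cc(G)} \prod_{U \in As(G_C)} \psi_C(U)$.
\end{theorem}

\begin{proof}
Assume (i), so that M1-M3 hold. Let $\emptyset \neq D \subseteq C$, and let $T$ be any triangulation of $G_C^D$. Order its nodes $X_1, \ldots, X_n$ as in F2. Let $B_i$ be the earlier neighbours of $X_i$ in $T$, and let $K_i = B_i \cup X_i \in Cs(T)$.

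The set $B_i$ separates $X_i$ from the other earlier nodes in $G_C$. To see it, suppose that a path from $X_i$ to an earlier node avoids $B_i$. Skipping its nodes outside $D$ gives such a path in $T$, and we take a shortest one. Its highest numbered node is not interior, since the two neighbours of that node on the path would be adjacent. So, that node is $X_i$, and the next node on the path is in $B_i$, a contradiction.

Then, the chain rule and M2 give
\begin{equation}\label{equ:chain}
p_D = \prod_{i=1}^n p(X_i | B_i, Pa_G(C)) = \prod_{i=1}^n \frac{p_{K_i}}{p_{B_i}}.
\end{equation}
By M3, the $i$-th factor is a function of $Fa_G(K_i)$. So, $T$ covers every interaction of $p_D$ by Lemma \ref{lem:interactions}. The interactions of $p_D$ do not depend on $T$ and, thus, they are all admissible. Lemma \ref{lem:interactions} now gives Equation \ref{equ:correct}, which proves (ii).

Next, (ii) implies (iii) because the sets in $As(G_C^D)$ lie in $Fa_G(D)$, which gives M3. Finally, assume (iii). For each state of $Pa_G(C)$, Equation \ref{equ:correct} writes $p_C$ as a product over the sets $U \cap C$, which are complete in $G_C$ by Lemma \ref{lem:pairs}. Then, M2 holds by F1, and (i) follows. \qed
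\end{proof}

\subsection{When the Original Factorization Holds}

\begin{corollary}\label{cor:original}
Let $C \in Cc(G)$ satisfy one of the following conditions:
\begin{itemize}
\item[(a)] $G_C$ is triangulated.
\item[(b)] Each node in $Pa_G(C)$ has $1$, $|C|-1$ or $|C|$ children in $C$.
\end{itemize}
Then, Equations \ref{equ:claimed} and \ref{equ:correct} are equivalent for all $D \subseteq C$. Thus, if every component satisfies (a) or (b), then the main result of \cite{Penna2015} and Theorems 1 and 2 of \cite{Addendum} hold for $G$ as originally stated.
\end{corollary}

\begin{proof}
It suffices to show that $G_C^D$ covers every $U \in As(G_C^D)$.

Assume (a). The graph $G_C^D$ results from removing the nodes in $C \setminus D$ one at a time, each time joining all the neighbours of the removed node $X$. This step keeps the graph triangulated. Indeed, a new chordless cycle of length four or more must use an added edge, and it cannot contain a third neighbour of $X$. Routing that edge through $X$ would then give a chordless cycle before the step. So, $G_C^D$ is one of its own triangulations, and it covers $U$.

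Assume (b). We may assume that $|D| \geq 2$, since otherwise $G_C^D$ is triangulated. For each $X \in U$, the set $D_X$ is a singleton or omits at most one node of $D$. The union of the singletons is complete by Lemma \ref{lem:pairs}. Extend it to a maximal complete set $K$ of $G_C^D$. Since $G_C^D$ is connected, $|K| \geq 2$. Then, $K$ meets $D_X$ for all $X \in U$, i.e. $U \subseteq Fa_G(K)$. \qed
\end{proof}

Bayesian networks satisfy (a). Markov networks satisfy (b), and for them the corollary is the Hammersley-Clifford theorem for the global Markov property. Every component of a CG with at most four nodes satisfies (a) or (b), so the counterexample has the fewest nodes possible.

We now show that the additional potentials in Equation \ref{equ:correct} are needed well beyond that example.

\begin{lemma}\label{lem:construction}
Let $A \in Pa_G(C)$ and $\emptyset \neq K \in Cs(G_C)$. Let $W \subseteq C \setminus K$ be a set of children of $A$ such that $G_W$ is connected and every node in $K$ has a neighbour in $W$. Then, $U = K \cup A$ is an interaction of both $p$ and $p_C$ for some strictly positive binary distribution $p$ that is Markovian wrt $G$.
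\end{lemma}

\begin{proof}
Let the states be $0$ and $1$, with reference state $0$. Consider the constraint $y = y'$ for each edge $Y - Y'$ in $G_W$, and the constraint $y \leq x$ for each adjacent pair $Y \in W$ and $X \in U$. For $\epsilon > 0$, let $f(W, U)$ be $\epsilon$ raised to the number of violated constraints. Let $Z(U) = \sum_w f(w, U)$ and
\[
p = 2^{-|V \setminus W|} f / Z.
\]
This is the product of the conditional distribution $p_C = 2^{-|C \setminus W|} f / Z$ and uniform distributions for the other components, so M1 holds. For each fixed $a$, $f$ is a product over nodes and edges of $G_C$, and $Z$ is a function of the complete set $K$. So, M2 holds by F1. The only parent on which $p_C$ depends is $A$. If $D \subseteq C$ meets $W$ then $A \in Pa_G(D)$, and otherwise $p_D$ is uniform. So, M3 holds.

Let $m = \prod_{X \in U} x$. As $\epsilon \ra 0$, $Z$ tends to the number of states of $W$ that violate no constraint. The state with all zeros always qualifies, the state with all ones qualifies iff $m = 1$, and no other state does. Hence, $\log Z \ra \log(1 + m) = m \log 2$, and the coefficient of $m$ in $\log Z$ is non-zero for small $\epsilon$. Its coefficient in $\log f$ is zero, because $|U| \geq 2$ and no constraint involves two nodes of $U$. \qed
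\end{proof}

\begin{theorem}\label{the:sharp}
\begin{itemize}
\item[(a)] Every connected UG that is not triangulated is the graph $G_C$ of some AMP CG $G$ for which Equation \ref{equ:joint} fails for some strictly positive Markovian $p$.
\item[(b)] Let $G$ be any AMP CG. Let $U \in As(G_C)$ have at most one node outside $C$, and assume that $G_C$ does not cover $U$. Then, there is a strictly positive Markovian $p$ such that every factorization of $p_C$ has a potential whose domain includes $U$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), take a chordless cycle $X_1, \ldots, X_n$ with $n \geq 4$. Add a node $A$ whose children are $W = \{X_1, \ldots, X_{n-2}\}$, and let $K = \{X_{n-1}, X_n\}$. No child of $A$ is adjacent to both nodes in $K$, so no domain in Equation \ref{equ:joint} includes $K \cup A$. The result follows from Lemmas \ref{lem:construction} and \ref{lem:interactions}.

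For (b), $K = U \cap C$ is complete by Lemma \ref{lem:pairs}. Since $U$ is not covered, $U = K \cup A$ for some $A \in Pa_G(C)$, and $K$ is non-empty and contains no child of $A$. Let $N$ be the nodes in $C$ that are not children of $A$, and let $W_1, \ldots, W_k$ be the connected components of $G_{C \setminus N}$. Add edges to $G_C$ so that $N$ is complete, and so is each $W_i$ together with its neighbours in $G_C$. The result is triangulated by F2, listing $N$ first. Hence, it has a complete set that includes $K$ and a node of some $W_i$. Then, every node in $K$ has a neighbour in $W_i$ in $G_C$, and Lemmas \ref{lem:construction} and \ref{lem:interactions} apply. \qed
\end{proof}

In particular, when $C$ has a single parent, Equation \ref{equ:claimed} with $D = C$ holds for all strictly positive Markovian distributions iff $G_C$ covers all its admissible sets.

\section{Parameter Learning}

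The iterative proportional fitting procedures in \cite{Penna2015,Addendum} only produce products of the form in Equation \ref{equ:joint}. Suppose that the empirical distribution is the $p$ in Theorem \ref{the:counter}, which is then its own maximum likelihood estimate in the AMP model. Every iterate has $r(1) = r(-1)$ and, thus, the iterates cannot converge to $p$. If the admissible sets are used as domains instead, then the fitted log-linear model contains every strictly positive Markovian distribution by Theorem \ref{the:main}. This model is in general larger than the AMP model, since it does not enforce M3.

\section{Inference}

The inference algorithm in \cite[Section 5]{Penna2015} remains valid when it is given the potentials of Theorem \ref{the:main}. Its moral graph $G^m$ joins two nodes iff some $G_C$ covers the pair. The algorithm uses Equation \ref{equ:joint} only to write $p$ as a product over the cliques of a triangulation of $G^m$. By Lemma \ref{lem:pairs}, every set in $As(G_C)$ is complete in $G^m$. So, Theorem \ref{the:main} supplies such a product, over the same cliques. That $p$ factorizes over $G^m$ also follows from the augmentation criterion in \cite{Anderssonetal.2001} and the Hammersley-Clifford theorem.

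\section{Discussion}

We have shown that the factorization in \cite{Penna2015,Addendum} fails in general, and that it becomes true when covered sets are replaced with admissible sets. The earlier arguments first build the Hammersley-Clifford potentials, and then try to remove parents from them. Those potentials are not marginals, so M3 does not apply to them. The factors in Equation \ref{equ:chain} are ratios of marginals, so M3 applies directly, and no cancellation of alternating sums has to be checked.

Both ingredients of the proof are known. Equation \ref{equ:chain} is the usual factorization of a decomposable model \cite{Lauritzen1996}. Chan and Yeung \cite{ChanandYeung2011} show that a strictly positive function has a finest factorization. Sergeant-Perthuis \cite{SergeantPerthuis2019} derives the Hammersley-Clifford theorem by intersecting factorizations, and his argument is the closest to ours. Our step is to intersect over all the triangulations while keeping track of the parents. We are not aware of an earlier counterexample to Equation \ref{equ:joint}, or of an earlier statement of Theorem \ref{the:main}.

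Two other works on discrete AMP CGs are related to ours. Drton \cite{Drton2009} shows that these models need not be smooth, so a log-linear factorization of $p$ alone cannot characterize them. Nicolussi and Colombi \cite{NicolussiandColombi2017} give a smooth subclass by means of marginal log-linear parameters.

Finally, Theorem \ref{the:sharp}(b) concerns admissible sets with at most one parent. We do not claim that every admissible set with several parents is needed, and we leave open the exact description of the CGs for which Equation \ref{equ:joint} always holds.

\end{document}
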